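\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Sharp constants for persistence diagrams]{Sharp Constants for Estimating Persistence Diagrams in High Dimensions via a Crossing Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bubenik, Carlsson, Kim and Luo bounded the bottleneck risk for the persistence diagram of a $\beta$-H\"older regression function, $0<\beta\le1$, by the sup-norm risk, whose exact constant is $C_0$. We ask how far this can be improved on a closed $d$-manifold, with Gaussian errors, an equidistributed design and mod $2$ homology. We prove a minimax lower bound with an explicit constant $C_*<C_0$. It is attained for every $\beta$ once $d$ exceeds an absolute constant, and for every $d\ge2$ if $\beta\le1/3$. The ratio $C_*/C_0$ tends to $2^{-\beta/2}$ as $d\to\infty$. For all $d$ and $\beta$, and each homological degree below $d$, we also find the exact asymptotic diameter of the smallest uniformly valid bottleneck confidence sets. The upper bounds rest on a sharp geometric inequality: among chains of complementary dimensions that cross an odd number of times, away from their boundaries, orthogonal flats have the least overlap of tubular neighborhoods.
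\end{abstract}

\maketitle

\section{Introduction}

A persistence diagram retains little of the function from which it is computed, so one expects it to be easier to estimate than the function. The standard analysis cannot see such a difference. It estimates the function in sup-norm and then applies the stability theorem of \cite{CEH}.

This route was opened by Bubenik, Carlsson, Kim and Luo \cite{BCKL}. Extending work of Korostelev \cite{Ko}, they found the exact sup-norm risk $C_0\psi_n$ over a H\"older class on a manifold, and deduced that the bottleneck risk is asymptotically no larger. The confidence sets of Fasy et al.\ \cite{Fa} also come from stability. Henneuse \cite{He} showed, on the cube and with unspecified constants, that the rate $\psi_n$ is optimal for diagrams. What can be improved is therefore the constant. The closest published results on constants that we know are \cite{BCKL} and Lepski's work on the maximum of a signal \cite{Le}.

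We find that the constant is governed by saddles. In the worst case, moving a critical value of index $j$ by one unit requires only the perturbation $(1-|x|^\beta-|x'|^\beta)_+$ on $\R^j\times\R^{d-j}$. This is cheapest at the middle index, and it leads to our lower bound. For the upper bound one must show that no wilder sublevel set, however singular, is cheaper than the flat saddle. This is a question about the volume shared by the neighborhoods of two crossing chains. We answer it in every dimension and codimension, using the method behind Gromov's waist theorem \cite{Gr,Me}.

The answer determines, in all dimensions, the optimal size of confidence sets, and the minimax risk for a loss that discounts short-lived classes. For the bottleneck risk itself, short-lived classes need a further argument. We give it when $d$ is large, and when $d\ge2$ and $\beta\le1/3$.

Section 2 collects the topological tools. Section 3 describes the model and the estimator. The results are stated in Section 4, discussed in Section 5 and proved in Section 6. An appendix contains the estimate needed in high dimensions.

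\section{Topological Preliminaries}

Let $\M$ be a closed connected Riemannian manifold of dimension $d\ge1$. Chains are singular chains with coefficients in $\mathbb Z/2$. We use the same letter for a chain and its support, and write $A_s$ for the open $s$-neighborhood of $A$. If $A$ and $B$ have complementary dimensions and each misses the boundary of the other, they have an intersection number $A\cdot B\in\mathbb Z/2$.

\subsection{Persistent topology}
Every continuous $f:\M\to\R$ has a sublevel set persistence diagram $\D_k(f)$ in each degree $k$ \cite{CSGO}. Let $\D(f)=(\D_0(f),\dots,\D_d(f))$. For a Morse function $f$, the module $V^f_t=H_k(\{f<t\})$ is a finite sum of interval modules. Its \emph{bars} $(a,b]$ are the points of $\D_k(f)$.

Fix such a decomposition. The generator of a bar $(a,b]$ is represented by a $k$-cycle $z\subset\{f\le a\}$. By Poincar\'e--Lefschetz duality, the corresponding coordinate on $V^f_b$ is given by intersection with a $(d-k)$-chain $\Omega$ such that $\partial\Omega\subset\{f\ge b\}$. If $b=\infty$, then $\partial\Omega=0$. We call $a$ the level of $z$ and $b$ the level of $\Omega$.

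A module is \emph{$1$-trivial} if all its maps from $t$ to $t+1$ vanish. We use the induced matching theorem of Bauer and Lesnick \cite{BL}, for pointwise finite dimensional modules, in the following form.
\begin{itemize}
\item If $S\subset V$ and $V/S$ is $1$-trivial, the bars of $S$ arise from those of $V$ by moving left endpoints to the right by at most $1$.
\item If $S\to Z$ is onto with $1$-trivial kernel, the bars of $Z$ arise from those of $S$ by moving right endpoints to the left by at most $1$.
\end{itemize}
In both cases bars that become empty are deleted.

\subsection{Bottleneck distance}
Let $0<\kappa\le1/2$. In a partial matching of two diagrams, charge each matched pair its sup-distance, and each unmatched point $\kappa$ times its lifespan. Let $d_\kappa$ be the infimum over matchings of the largest charge. Then $d_B=d_{1/2}$ is the bottleneck distance, and
\[
d_\kappa(\D_k(f),\D_k(g))\le d_B(\D_k(f),\D_k(g))\le\|f-g\|_\infty
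\]
by \cite{CEH,CSGO}. For full diagrams we take the maximum over $k$.

\section{Nonparametric regression on manifolds}

We observe $y_i=f(x_i)+\varepsilon_i$, $1\le i\le n$, with independent $N(0,\sigma^2)$ errors. The function $f$ belongs to
\[
\Lambda(\beta,L)=\{f:|f(x)-f(x')|\le L\dist(x,x')^\beta\},\qquad 0<\beta\le1,
\]
and $\beta,L,\sigma$ are known. Put $\psi_n=(\log n/n)^{\beta/(2\beta+d)}$.

In place of the equidistance condition of \cite{BCKL}, we assume throughout that the design is \emph{equidistributed}. This means that $\M$ has a measurable partition $P_1,\dots,P_n$ such that, uniformly in $i$, $\vol P_i\sim\vol\M/n$ and $P_i$ lies within $o(\psi_n^{1/\beta})$ of $x_i$. The loss function $w:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and of at most polynomial growth.

\subsection{The constants}
Let $\omega_j$ be the volume of the unit ball in $\R^j$, with $\omega_0=1$. The sup-norm constant of \cite{BCKL} is
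\[
C_0=L^{d/(2\beta+d)}\left(\frac{\sigma^2\vol\M\,(\beta+d)d}{\omega_d\beta^2}\right)^{\beta/(2\beta+d)}.
\]
For $0\le j\le d$ put $v_j(s,t)=\omega_{d-j}s^{d-j}\,\omega_jt^j$ and
\begin{align*}
I_j&=\int_{\R^j\times\R^{d-j}}(1-|x|^\beta-|x'|^\beta)_+^2
=2\iint_{s^\beta+t^\beta<1}v_j(s,t)\,d(s^\beta)\,d(t^\beta)\\
&=2\omega_j\omega_{d-j}\frac{\Gamma(1+j/\beta)\,\Gamma(1+(d-j)/\beta)}{\Gamma(3+d/\beta)}.
\end{align*}
The second derivative in $j$ of $\log\Gamma(1+j/\beta)$ is $\sum_{i\ge1}(j+i\beta)^{-2}$, which exceeds that of $\log\Gamma(1+j/2)$. So $I_j=I_{d-j}$ is strictly log-convex in $j$, and is least at $j=\lfloor d/2\rfloor$. Define
\begin{gather*}
C(I)=C_0\left(2^{-d/\beta}I_0/I\right)^{\beta/(2\beta+d)},\\
C^{(k)}=C(\min(I_k,I_{k+1})),\qquad C_*=C(I_{\lfloor d/2\rfloor})=\max_{0\le k<d}C^{(k)}.
\end{gather*}
Since $2^{-d/\beta}I_0=\int_{\R^d}(1-2|x|^\beta)_+^2<I_j$, we have $C_*<C_0$. As $d\to\infty$, Stirling's formula gives
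\begin{equation}\label{stirling}
(I_{\lfloor d/2\rfloor}/\omega_d)^{1/d}\to r_0:=2^{1/2-1/\beta},\qquad C_*/C_0\to2^{-\beta/2},
\end{equation}
and $C^{(k)}/C_0\to1/2$ for fixed $k$.

\subsection{An estimator}\label{ssec:est}
Let $I=\min(I_k,I_{k+1})$ if we estimate $\D_k(f)$, and $I=I_{\lfloor d/2\rfloor}$ if we estimate $\D(f)$. Given $C>0$, define $h$ by $Lh^\beta=2C\psi_n$. In \emph{rescaled units}, lengths are divided by $h$ and function values by $Lh^\beta$. The H\"older constant becomes $1$, and an error of $C\psi_n$ becomes $1/2$. The noise level becomes $\sigma_n^2=\sigma^2\vol\M/(nL^2h^{2\beta+d})$, and substitution gives
\begin{equation}\label{noise}
2\sigma_n^2\log h^{-d}\longrightarrow\frac I4\left(\frac{C(I)}C\right)^{(2\beta+d)/\beta}.
\end{equation}

Take $C>C(I)$ and work in these units. Choose $\eta$ so that $\eta^2$ exceeds this limit and
\begin{equation}\label{eta}
4\eta^2<I.
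\end{equation}
Then choose $R$ large and $\epsilon$ small, independently of $n$. Let $\bar y$ be obtained by averaging $\sum y_i1_{P_i}$ over the Voronoi cells of a maximal $\epsilon/2$-separated set.

Morse functions are sup-norm dense in the H\"older class: shrink slightly, smooth, and perturb. Fix an $\epsilon$-dense set of them with finitely many members in each bounded set. Let $\C$ be the finite set of its members $g$ such that
\begin{equation}\label{cand}
\|g-\bar y\|_{L^2(B(x,R))}\le\eta\quad\text{for all }x\in\M.
\end{equation}

In a given degree, pool the chains $z$ and $\Omega$ of all bars of all $g\in\C$. Let $F_t$ be the vector space with basis the $z$ of level $a<t-1$. Let $G_t$ be the space of functions on the $\Omega$ of level $b\ge t+1$. Under inclusion and restriction these are persistence modules. The matrix $(z\cdot\Omega)$, which is defined by \eqref{sup} below, gives a morphism $F\to G$. Let $Z$ be its image. We use two estimators.
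\begin{itemize}
\item $\widetilde\D$ consists of the bars of $Z$ longer than $2$, each lengthened by $1/2$ at both ends.
\item $\widehat\D$ consists of all bars of $Z$, lengthened in the same way, and some \emph{spare bars}. For each $g\in\C$ and each bar of $g$ with length in $(1,2]$, the concentric bar of length $1$ is a spare bar.
\end{itemize}
If $\C$ is empty, both return the diagram of a member of the dense set nearest to $\bar y$ in sup-norm.

\section{Main Results}

Our first result concerns the risk studied in \cite[Corollary 4.4]{BCKL}. Infima are over all estimators $T$ with values in diagrams, and
\[
r_n=\inf_{T}\sup_{f\in\Lambda(\beta,L)}\E\,w\bigl(\psi_n^{-1}d_B(T,\D(f))\bigr).
\]

\begin{theorem}\label{thm:risk}
For all $d\ge1$ and $0<\beta\le1$ we have $\liminf_n r_n\ge w(C_*)$. There is an absolute constant $d_0$ such that
\[
\lim_{n\to\infty}r_n=w(C_*)
\]
if $d\ge d_0$ and $0<\beta\le1$, and also if $d\ge2$ and $0<\beta\le1/3$.
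\end{theorem}

By \eqref{stirling}, the largest factor by which the bound of \cite{BCKL} can be improved therefore tends to $2^{\beta/2}$ as $d\to\infty$. For Lipschitz functions this is $\sqrt2$. The next result has no restriction on the dimension.

\begin{theorem}\label{thm:all}
Let $d\ge1$, $0<\beta\le1$ and $0\le k<d$.
\begin{enumerate}
\item If $c>2C^{(k)}$, there are confidence sets of $d_B$-diameter at most $c\psi_n$ that contain $\D_k(f)$ with probability tending to $1$, uniformly over $\Lambda(\beta,L)$. If $c<2C^{(k)}$, the worst-case coverage of any sets of diameter at most $c\psi_n$ tends to $0$.
\item For $0<\kappa\le1/8$,
\[
\lim_{n\to\infty}\inf_T\sup_{f\in\Lambda(\beta,L)}\E\,w\bigl(\psi_n^{-1}d_\kappa(T,\D_k(f))\bigr)=w(C^{(k)}).
\]
\end{enumerate}
\end{theorem}

The proof also gives the best constant for stability in $L^2$.

\begin{corollary}\label{cor:L2}
For the same $d,\beta,k$, the supremum of $d_B(\D_k(f),\D_k(g))$ over $f,g\in\Lambda(\beta,L)$ with $\|f-g\|_2\le u$ is asymptotic, as $u\to0$, to
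\[
\left(\frac{L^{d/\beta}u^2}{\min(I_k,I_{k+1})}\right)^{\beta/(2\beta+d)}.
\]
\end{corollary}

All the upper bounds come from the following crossing inequality.

\begin{theorem}\label{thm:cross}
Let $0\le j\le d$ and $s,t>0$. Let $A$ be a $j$-chain and $B$ a $(d-j)$-chain in $\R^d$, such that $\dist(\partial A,B)>s+t$, $\dist(A,\partial B)>s+t$ and $A\cdot B=1$. Then
\[
\vol(A_s\cap B_t)\ge\omega_{d-j}s^{d-j}\,\omega_jt^j.
\]
\end{theorem}

Equality holds for large orthogonal discs with a common center.

\section{Discussion}

Theorem \ref{thm:all} shows that the difficulty depends on the homological degree, which the stability theorem does not register. In high dimensions, confidence sets for connected components can have about half the diameter $2C_0\psi_n$ suggested by stability. In the middle degree the fraction is about $2^{-\beta/2}$.

Theorem \ref{thm:risk} has restrictions because a set of diagrams of diameter $1$ need not lie in a ball of radius $1/2$. Our construction of a center requires certain deformations of cycles to be disjoint. For long-lived classes this is automatic, and for the others we verify it only in the stated ranges. For the remaining pairs $(d,\beta)$ we do not prove that $C_*$ is attained in the bottleneck loss. The value of $d_0$ given by the proof is very large. The estimators search over a net of the H\"older class and are not meant for computation.

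The proof of Theorem \ref{thm:cross} borrows several ideas. Convex partitions indexed by a binary tree, their flattening, and the centering of each piece at a point of maximal density are due to Gromov \cite{Gr}; see Memarian \cite{Me}. Akopyan and Karasev transferred waist bounds to the ball by the Archimedes projection \cite{AK1}. They used a smaller concentric sphere to treat Euclidean neighborhoods of zero sets of odd maps \cite[Theorem 4.2]{AK2}, and our count of zeros follows the test map scheme described there. Those results bound the neighborhood of one fiber of a map. We treat two prescribed chains at once, let the center of the ball move, and combine the two bounds by inclusion--exclusion. Nothing is lost in the last step when the ball has radius $\sqrt{s^2+t^2}$. On the statistical side, the reduction of an exact constant to optimal recovery follows Donoho \cite{Do}.

\section{Proofs}

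\subsection{The crossing inequality}
Put $N=d+2$. Let $\mu$ be the uniform probability on $\mathbb S^{N-1}$, and $\mu_K$ its normalized restriction to $K$. The coordinate projection $\pi:\R^N\to\R^d$ sends $\mu$ to the uniform probability on the unit ball. For $1\le m<d$ put $\lambda_m(u)=\mu\{x_1^2+\dots+x_m^2<u^2\}$.

Let $E_1,E_2,\dots$ run cyclically through the coordinate subspaces of dimension $m+2$. Take the binary tree of depth $i$, with $J=2^i$ leaves. Let $\X$ be the space of assignments $\xi$ of a unit vector $\xi_v\in E_{\operatorname{depth}(v)}$ to each non-root vertex $v$, with siblings receiving opposite vectors. Then $\X\cong(\mathbb S^{m+1})^{J-1}$, and the automorphism group $\mathcal G$ of the tree, of order $2^{J-1}$, acts freely on it.

The \emph{cell} $K_l(\xi)$ of a leaf $l$ is the set of $x\in\mathbb S^{N-1}$ with $\ip x{\xi_v}\ge0$ for all $v$ on the path to $l$. Call $\xi$ \emph{balanced} if every cell has measure $1/J$.

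\begin{lemma}\label{lem:center}
Let $0<\phi<\pi/2$ and $\epsilon>0$. For large $i$, one can assign a unit vector $c(K)$ continuously to the cells $K$ of balanced $\xi$, so that
\[
\mu_K\{x:\ip x{c(K)}>\cos\phi\}\ge\lambda_m(\sin\phi)-\epsilon.
\]
\end{lemma}

\begin{proof}
Let $\nu_K$ be the uniform probability on the convex body $[0,1]K$. Let $\mathcal N$ be the set of weak limits of such measures along sequences with $i\to\infty$. It is compact, and any neighborhood of it contains every $\nu_K$ once $i$ is large.

\emph{Step 1: the limits.} The Rogers--Shephard inequality \cite{RS} concerns a convex body in $\R^N$ and a subspace $E$. It says that the volume of the projection on $E$, times the largest section orthogonal to $E$, is at most $\binom N{\dim E}$ times the volume of the body. Suppose the body is bisected by a hyperplane with normal in $E$. By this inequality and Fubini's theorem, each half projects onto at least a fixed fraction of the projection. The two projections have disjoint interiors, so each is smaller than the whole by a fixed factor.

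Hence all coordinate $(m+2)$-dimensional projections of a Hausdorff limit of the bodies are null. The support of any $\nu\in\mathcal N$ therefore has dimension $q\le m+1$. A weak limit of uniform probabilities on convex bodies has density $H^{N-q}$ on its convex support, with $H$ concave \cite{Bo}; see also \cite[\S4.1]{Me}. Since $\nu$ is homogeneous of degree $N$ inside the unit ball, $H$ extends to a concave $1$-homogeneous function on a closed convex cone. We take it upper semicontinuous.

\emph{Step 2: a convex set of centers.} Put $e=N-m-1$. Let $\mathcal S(\nu)$ be the set of $c\in\R^N$ such that, as distributions on the open unit ball,
\[
\partial_c\nu\ge e\bigl(2\ip\zeta c-|\zeta|^2\ip xc\bigr)\nu\quad\text{for all }\zeta\in\R^N.
\]
These conditions are bilinear in $(\nu,c)$. So $\mathcal S(\nu)$ is a convex cone and $\mathcal S$ has closed graph. Maximizing over $\zeta$, we see that a unit vector $c$ lies in $\mathcal S(\nu)$ exactly when
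\begin{equation}\label{mono}
\ip xc>0\ \ \nu\text{-a.e.}\qquad\text{and}\qquad\partial_c\nu\ge e\nu/\ip xc.
\end{equation}
In particular no convex combination of unit vectors of $\mathcal S(\nu)$ vanishes.

Let $c$ maximize $H$ over the unit vectors of its cone. For $x$ in the cone and $u>0$, we have $H(c)+uH(x)\le H(c+ux)\le H(c)|c+ux|$. Letting $u\to0$ gives $H(x)\le H(c)\ip xc$. Also $H(x+uc)\ge H(x)+uH(c)$. Since $N-q\ge e$, this $c$ satisfies \eqref{mono}.

\emph{Step 3: every such center is good.} Let $c$ satisfy \eqref{mono}, and write $x=u(c+v)$ with $u>0$ and $v\perp c$. The homogeneous extension of $\nu$ has the form $u^{N-1}du\,\tau(dv)$. By \eqref{mono}, $u^{-e}\nu$ is nondecreasing in the direction $c$. That is, $u^m\tau(Y/u)$ is nondecreasing in $u$ for every Borel set $Y\subset c^\perp$.

So the image of $\tau$ under $r=|v|$ is an atom at $0$, possibly null, plus $\chi(r)r^{m-1}dr$ with $\chi$ nonincreasing. The law of $r=\tan\angle(x,c)$ under $\nu$ is proportional to this measure times $(1+r^2)^{-N/2}$. It is stochastically largest when there is no atom and $\chi$ is constant. In that case the angle has density proportional to $\sin^{m-1}\cos^{N-m-1}$. Therefore
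\begin{equation}\label{cap}
\nu\{\angle(x,c)<\phi\}\ge\lambda_m(\sin\phi).
\end{equation}

\emph{Step 4: a continuous choice.} We use the standard approximate selection argument. Cover $\mathcal N$ by finitely many $\delta$-balls with centers $\nu_a\in\mathcal N$. Take a subordinate partition of unity $\chi_a$ on their union, and unit vectors $c_a\in\mathcal S(\nu_a)$. Put $c_\delta(\nu)=\sum_a\chi_a(\nu)c_a$.

Let $\delta\to0$, and let $\nu_\delta$ be any point of the domain of $c_\delta$. Along a subsequence, $\nu_\delta\to\nu\in\mathcal N$. By Carath\'eodory's theorem and the closed graph, we may assume that $c_\delta(\nu_\delta)$ tends to a convex combination of unit vectors of $\mathcal S(\nu)$. This is a nonzero element of $\mathcal S(\nu)$. The left side of \eqref{cap} is lower semicontinuous in $(\nu,c)$. So for small $\delta$ the vector $c_\delta$ never vanishes, and its direction satisfies \eqref{cap} up to $\epsilon$. Let $c(K)$ be the direction of $c_\delta(\nu_K)$.
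\end{proof}

Now let $0<j<d$, and let $A$ and $B$ be chains in $\R^d$ of dimensions $j$ and $m=d-j$ with $A\cdot B=1$. Let $\X$ be as above, and define $\X',J',\mathcal G'$ in the same way with $j$ in place of $m$. Suppose that vectors $\alpha(K),\alpha'(K')\in\R^d$ depend continuously on the cells of balanced $\xi\in\X$ and $\xi'\in\X'$.

A \emph{$(u,u')$-configuration} consists of $p\in\R^d$ and balanced $\xi,\xi'$ such that
\[
p+u\,\alpha(K)\in A,\qquad p+u'\alpha'(K')\in B
\]
for all cells $K$ of $\xi$ and $K'$ of $\xi'$. It \emph{touches the boundary} if one of the first points lies in $\partial A$ or one of the second lies in $\partial B$.

\begin{lemma}\label{lem:degree}
Suppose that no configuration touches the boundary as $(u,u')$ moves along the segments from $(0,0)$ to $(1,0)$ to $(1,1)$. Then a $(1,1)$-configuration exists.
\end{lemma}

\begin{proof}
Every mod $2$ homology class of a pair is represented by a compact smooth manifold with boundary \cite{Th}. So we may replace the chains by maps $\iota:(\hat A,\partial\hat A)\to(A,\partial A)$ and $\iota':(\hat B,\partial\hat B)\to(B,\partial B)$. Extend the maps $\alpha_l(\xi)=\alpha(K_l(\xi))$ continuously and equivariantly to $\X$, and do the same for $\X'$. On
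\[
(\R^d\times\hat A^J\times\hat B^{J'}\times\X\times\X')/(\mathcal G\times\mathcal G')
\]
consider the equations
\begin{align*}
\iota(\hat a_l)&=p+u\alpha_l(\xi),& \mu(K_l(\xi))&=1/J,\\
\iota'(\hat b_{l'})&=p+u'\alpha'_{l'}(\xi'),& \mu(K_{l'}(\xi'))&=1/J'.
\end{align*}
The measures of the cells sum to $1$. So the equations define a section of a vector bundle of rank $(d+1)(J+J')-2$, which is also the dimension of the base. Along the path the zeros stay in a compact subset of the interior. Their mod $2$ count is thus constant, and it suffices to compute it at $(0,0)$.

There the equations on the left alone keep the zeros away from the boundary. We may therefore deform those on the right at will, and perturb those on the left slightly. Arrange that $\iota$ and $\iota'$ meet in finitely many points, through each of which pass just one flat sheet of each, transversally. The number of these points is odd.

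Let $\bar\xi_v\in\R^{m+1}$ consist of the first $m+1$ coordinates of $\xi_v$ in its subspace. Let $(U_l,W_l)\in\R^m\times\R$ be the sum of the $\bar\xi_v$ along the path to $l$. These sums add up to zero over $l$, and they determine the $\bar\xi_v$. Replace the measure equations by $W_l=0$. Replace $u\alpha_l$ by $\Pi U_l$, where $\Pi:\R^m\to\R^d$ is a small linear injection transverse to all the above sheets of $A$. Do the same for $B$.

At a zero, all the points $p+\Pi U_l$ lie on one flat sheet. So the $U_l$ are equal, and hence zero. Thus every $\bar\xi_v$ vanishes, as does every $\bar\xi'_v$, and $p$ is a crossing point. This gives one orbit for each crossing point. It is nondegenerate, because in local coordinates the equations are linear with a unique solution. The count is odd.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cross}]
If $j=0$, then $B$ covers some point of $A$ with odd degree, and hence covers the $s$-ball about it. The case $j=d$ is symmetric.

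Otherwise put $m=d-j$ and $r=\sqrt{s^2+t^2}$. Apply Lemma \ref{lem:center} to $\X$ with $\cos\phi=t/r$, and to $\X'$ with $\cos\phi=s/r$. Put
\begin{equation}\label{offsets}
\alpha(K)=t\,\pi c(K),\qquad\alpha'(K')=s\,\pi c(K').
\end{equation}
In any configuration, the points on $A$ are within $s+t$ of the points on $B$. So none touches the boundary, and there is a $(1,1)$-configuration.

For unit vectors, $\ip xc>t/r$ implies $|rx-tc|<s$. Summing over the cells, we see that $A_s$ fills a fraction at least $\lambda_m(s/r)-\epsilon$ of the ball $B(p,r)$. Likewise $B_t$ fills a fraction at least $\lambda_j(t/r)-\epsilon$. Hence
\begin{equation}\label{incl}
\vol(A_s\cap B_t)\ge\omega_dr^d\bigl(\lambda_m(s/r)+\lambda_j(t/r)-1-2\epsilon\bigr).
\end{equation}
In $\R^j\times\R^m$, the sets $\{|x'|<s\}$ and $\{|x|<t\}$ cover the open ball of radius $r$, and their intersection lies inside it. So the right side of \eqref{incl} equals $v_j(s,t)-2\epsilon\omega_dr^d$. Let $\epsilon\to0$.
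\end{proof}

\subsection{Upper Bound}
We use rescaled units. Through Lemma \ref{lem:det}, $\bar y$ is any function in $L^2$, and $\C$ is any finite nonempty set of Morse functions in $\Lambda(\beta,1)$ satisfying \eqref{eta} and \eqref{cand}. Thus
\begin{equation}\label{budget}
\int_{B(x,R)}(g-g')^2\le4\eta^2<I\qquad(g,g'\in\C,\ x\in\M).
\end{equation}
The statements hold when $R$ is large in terms of $d,\beta,\eta$, and then $h$ is small.

Each volume estimate below takes place in a ball of bounded radius and has a fixed positive margin. Normal coordinates distort such a ball by a factor $1+o(1)$ as $h\to0$. We therefore compute in the Euclidean metric and omit these factors.

If $g'(x)-g(x)\ge2$, then $g'-g\ge2(1-|\cdot-x|^\beta)$. This contradicts \eqref{budget}, since $I\le I_0$. Therefore
\begin{equation}\label{sup}
\|g-g'\|_\infty<2\qquad(g,g'\in\C).
\end{equation}

Say that a cycle $z$ can be \emph{pushed into $Y$ within $O$} if $z\subset O$ and there is a chain $c\subset O$ with $z+\partial c\subset Y$.

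\begin{lemma}\label{lem:push}
Let $f,g\in\C$ and $I_j\ge I$. Every $j$-cycle $z\subset\{g\le a\}$ can be pushed into $\{f<a+1\}$ within $z_1$.
\end{lemma}

\begin{proof}
Choose $\rho<\rho'<1$ with $\rho^{d+2\beta}I>4\eta^2$. Put $O=z_{\rho'}$ and $X=O\cap\{f\ge a+1\}$. We show that $z$ vanishes in $H_j(O,O\setminus X)$.

On $X$ we have $f-g\ge1-\rho'^\beta$. So the unit ball about any point of $X$ contributes a fixed amount to $\int(f-g)^2$. By \eqref{budget}, once $R$ is large the components of $X_5$ have diameter bounded in terms of $d,\beta,\eta$ alone. We take $R$ larger than this bound. Call the intersections of $X$ with these components \emph{clusters}. By excision, it suffices to show that $z$ vanishes in $H_j(O,O\setminus Y)$ for each cluster $Y$.

Suppose that it does not. Duality identifies this group with the \v Cech group $\check H^{d-j}(\bar Y,\bar Y\setminus O)$. So there is a $(d-j)$-chain $B$ with $z\cdot B=1$, lying as close as we wish to $Y$, whose boundary lies as close as we wish to $\M\setminus O$. In particular we may assume that $\dist(z,\partial B)>\rho$ and that $f\ge a+\rho^\beta$ on $B$.

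Subdivide $z$ finely, and let $A$ consist of the simplices that meet $Y_3$. Then $A\cdot B=1$, $\dist(\partial A,B)>2$, and
\[
f-g\ge\rho^\beta-\dist(\cdot,A)^\beta-\dist(\cdot,B)^\beta.
\]
By Fubini's theorem,
\begin{equation}\label{energy}
\int_{Y_4}(f-g)_+^2\ge2\iint_{s^\beta+t^\beta<\rho^\beta}\vol(A_s\cap B_t)\,d(s^\beta)\,d(t^\beta).
\end{equation}
In this range $s+t<\rho$, because $\beta\le1$. By Theorem \ref{thm:cross} the right side is at least $\rho^{d+2\beta}I_j$. This contradicts \eqref{budget}.
\end{proof}

Changing all signs, a $j$-cycle in $\{g\ge b\}$ can be pushed into $\{f>b-1\}$ within its unit neighborhood. We shall need the two kinds of deformation to avoid one another. The next two lemmas provide this.

\begin{lemma}\label{lem:small}
Let $d\ge2$, $\beta\le1/3$ and $I=I_{\lfloor d/2\rfloor}$. If $g,g'\in\C$ and $g'(x')-g(x)\ge2$, then $\dist(x,x')\ge2$.
\end{lemma}

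\begin{proof}
Suppose that $\dist(x,x')<2$. We have $0.3^\beta+2.3^\beta\le2$ at $\beta=0$ and at $\beta=1/3$, and by convexity in between. So $g'-g\ge0.3^\beta-|\cdot-x|^\beta$ on $B(x,0.3)$, and similarly near $x'$. If these two balls overlap, the same bound holds at $x$ with $0.6$ in place of $0.3$, since $0.6^\beta+1.2^\beta\le2$. In either case
\[
\int_{B(x,3)}(g'-g)^2\ge2\cdot0.3^{d+2\beta}I_0\ge0.89\cdot0.3^dI_0.
\]

To contradict \eqref{budget} we check that $I/I_0\le0.89\cdot0.3^d$. Put $j=\lfloor d/2\rfloor$. The number $\omega_dI/I_0$ is the volume of $\{(u,v)\in\R^j\times\R^{d-j}:|u|^\beta+|v|^\beta<1\}$, which increases with $\beta$. Hence $I/I_0\le\omega_j\omega_{d-j}/\bigl(\omega_d\binom{3d}{3j}\bigr)$. For $d=2,3$ this equals $1/(5\pi)$ and $1/56$, which suffice.

In general it is at most $2^{d/2}/\binom{3d}{3j}$, since a product of two unit balls lies in a ball of radius $\sqrt2$. For $d=4,5$ this gives $4/924$ and $\sqrt{32}/5005$, which suffice. Passing from $d$ to $d+2$ multiplies the bound by at most $2/27<0.3^2$, because
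\[
\binom{3d+6}{3j+3}\ge20\binom{3d}{3j}+15\binom{3d}{3j+1}\ge27\binom{3d}{3j}.\qedhere
\]
\end{proof}

For $f\in\C$ let
\[
\M^\pm=\{x:\|(f-\bar y)_\pm\|_{L^2(B(x,R))}>\eta/\sqrt2\}.
\]
By \eqref{cand} these two sets are disjoint. They are exchanged when all signs are changed. The following is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:high}
There are absolute constants $\delta_1>0$ and $d_0\ge1/\delta_1$ with the following property. Let $d\ge d_0$, $1/3\le\beta\le1$, $I=I_{\lfloor d/2\rfloor}$ and $(\frac12-2\delta_1)d\le j<d$. In the setting of Lemma \ref{lem:push}, put $Q=\bigcup_{g'\in\C}\{g'\ge a+2\}$. Then $z$ can be pushed into $\{f<a+1\}$ within a set $O'\subset z_1$ such that $O'\cap Q_1\subset\M^+$. If $j\ge(\frac12+\delta_1)d$, one can have $O'\cap Q_1=\emptyset$.
\end{lemma}

\begin{lemma}\label{lem:det}
Let $f,g\in\C$, with $I$ as in Section \ref{ssec:est}.
\begin{enumerate}
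\item $d_B(\D_k(f),\D_k(g))\le1$.
\item $d_\kappa(\widetilde\D,\D_k(f))\le1/2$ for $\kappa\le1/8$.
\item Let $I=I_{\lfloor d/2\rfloor}$. If $d\ge d_0$, or if $d\ge2$ and $\beta\le1/3$, then $d_B(\widehat\D,\D(f))\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma \ref{lem:push} applies to $k$-cycles. Since $I_{d-k-1}=I_{k+1}$, it also applies to the cycles $\partial\Omega$.

(1) Let $V_t$ be the image of $H_k(\{f<t\}\cap\{g<t\})$ in $V^f_t\oplus V^g_t$. By Lemma \ref{lem:push}, a cycle in $\{f<t\}$ can be pushed into $\{g<t+1\}$ within $\{f<t+1\}$. So the projection $V\to V^f$ has $1$-trivial cokernel.

Next let $z\subset\{f<t\}\cap\{g<t\}$ be a cycle that bounds in $\{f<t\}$. Let $\Omega$ be any $(d-k)$-chain with $\partial\Omega\subset\{g\ge t+1\}$. Push $\partial\Omega$ into $\{f>t\}$ by a chain $c'\subset\{g>t\}$. Then $z\cdot\Omega=z\cdot(\Omega+c')=0$. By duality $z$ bounds in $\{g<t+1\}$. So the kernel of the projection is $1$-trivial too.

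By the induced matching theorem, the diagram of $V$, shifted by $-1/2$, is within $1/2$ of $\D_k(f)$. By symmetry it is within $1/2$ of $\D_k(g)$.

(2) and (3). For each pooled cycle $z$ of level $a$, choose a push $z^f=z+\partial c\subset\{f<a+1\}$. For each pooled $\Omega$ of level $b$, push its boundary to obtain $\Omega^f=\Omega+c'$ with $\partial\Omega^f\subset\{f>b-1\}$. All pushes are within unit neighborhoods. We leave unchanged the chains that come from $f$ itself, and those $\Omega$ with $\partial\Omega=0$.

These choices define morphisms $F\to V^f\to G$. Let $S$ be the image of the first, and $Z^f$ the image of the composite. Because the chains of $f$ are in the pool, both $V^f/S$ and the kernel of $S\to Z^f$ are $1$-trivial. Hence the bars of $Z^f$ arise from those of $f$ by moving each endpoint inward by at most $1$. After lengthening by $1/2$ at both ends, each is within $1/2$ of the bar it came from.

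It remains to compare $Z^f$ with $Z$. If $z\cup c$ is disjoint from $\partial\Omega\cup c'$, then
\begin{equation}\label{pair}
z^f\cdot\Omega^f=z^f\cdot\Omega=z\cdot\Omega.
\end{equation}
The rank of $Z^f_t\to Z^f_{t+u}$ is that of the matrix $(z^f\cdot\Omega^f)$ restricted to $a<t-1$ and $b\ge t+u+1$. The same holds for $Z$ and $(z\cdot\Omega)$. So if \eqref{pair} holds whenever $b-a>2+u_0$, then $Z$ and $Z^f$ have the same bars longer than $u_0$.

If $b-a>4$, then \eqref{sup} and the H\"older condition give $\dist(z,\partial\Omega)>2$. So $u_0=2$ is always allowed. Every bar of $\widetilde\D$ is then matched within $1/2$, and the unmatched bars of $f$ have length at most $4$. This proves (2).

Under the hypotheses of (3) we can take $u_0=0$. For $k=d$ there is nothing to check, since $\partial\Omega=0$. For $\beta\le1/3$ use Lemma \ref{lem:small}. Otherwise $d\ge d_0$, and we consider the dimensions $k$ and $d-k-1$ of $z$ and $\partial\Omega$.
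\begin{itemize}
\item If both are at least $(\frac12-2\delta_1)d$, choose all pushes by Lemma \ref{lem:high}. For $b-a>2$ we have $\partial\Omega\subset Q$. So a common point of $z\cup c$ and $\partial\Omega\cup c'$ lies in $\M^+$. By symmetry it lies in $\M^-$, which is impossible.
\item If not, one of them is at least $(\frac12+\delta_1)d$. Use the last assertion of Lemma \ref{lem:high} on that side, and Lemma \ref{lem:push} on the other.
\end{itemize}
So $Z$ and $Z^f$ have the same bars. The unmatched bars of $f$ have length at most $2$. Match those longer than $1$ with their spare bars, at cost at most $1/2$. All bars still unmatched, in either diagram, have length at most $1$. This proves (3).
\end{proof}

\begin{proof}[Proof of the upper bounds]
Return to Section \ref{ssec:est}. Choose $\eta_0<\eta$ with $\eta_0^2$ above the limit in \eqref{noise}. We have $\|\E\bar y-f\|_\infty\le\epsilon^\beta+o(1)$.

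There are $O(h^{-d})$ balls of radius $R+1$ such that each $R$-ball lies in one of them. Each meets a bounded number of Voronoi cells. On each, the squared $L^2$ norm of $\bar y-\E\bar y$ is therefore stochastically dominated by $(1+o(1))\sigma_n^2$ times a chi-square variable with boundedly many degrees of freedom. By \eqref{noise} and a union bound, all these norms are at most $\eta_0$ with probability tending to $1$, uniformly in $f$.

On this event, if $\epsilon$ is small, $\C$ contains a function within $\epsilon$ of $f$. By Lemma \ref{lem:det} and stability, the losses of $\widetilde\D$ and $\widehat\D$ are then at most $1/2+\epsilon$, in their respective cases. Also, the set of diagrams within $\epsilon$ of some $\D_k(g)$, $g\in\C$, then contains $\D_k(f)$. Its diameter is always at most $1+2\epsilon$.

For every sample, \eqref{cand} and the H\"older condition give $\|g-f\|_\infty=O(1+\|\bar y-f\|_\infty)$ for $g\in\C$. The same bound holds for the function used when $\C$ is empty, and hence for the loss. The variable $\|\bar y-\E\bar y\|_\infty$ is a maximum of $O(h^{-d})$ absolute Gaussians of variance $O(1/\log h^{-1})$, so each of its moments is bounded. By the Cauchy--Schwarz inequality, the exceptional event contributes $o(1)$ to the risk. Undo the rescaling, and let $\epsilon\downarrow0$ and $C\downarrow C(I)$.
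\end{proof}

\subsection{The lower bound}
We plant many saddles, each at one of two heights. An accurate diagram would reveal exactly how many are at each height, and the data do not determine this number.

Fix $k<d$ and $0<\kappa\le1/2$. Put $I=\min(I_k,I_{k+1})$, take $C<C(I)$, and use rescaled units. In $\R^k\times\R\times\R^{d-k-1}$ consider the discs
\[
\Delta=\{(x,u,0):|x|^2+(u-\ell)^2\le\ell^2\},\quad
\Delta'=\{(0,u,x'):u^2+|x'|^2\le\ell^2\}.
\]
Their boundaries $\Sigma$ and $\Sigma'$ are linked spheres at distance $\ell$. Each sphere crosses the other disc once, orthogonally, at the center of that disc. Put $H=2+1/\kappa$ and
\[
g_0=(H-\dist(\cdot,\Sigma')^\beta)_+-(H-\dist(\cdot,\Sigma)^\beta)_+,
\]
\[
g_1=\begin{cases}\max\bigl(g_0,\,1-H-\dist(\cdot,\Delta')^\beta\bigr)&\text{if }I_k\le I_{k+1},\\
\min\bigl(g_0,\,H-1+\dist(\cdot,\Delta)^\beta\bigr)&\text{otherwise.}\end{cases}
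\]
For large $\ell$, both functions have compact support and H\"older constant $1$. In the first case
\[
g_1-g_0=(1-\dist(\cdot,\Sigma)^\beta-\dist(\cdot,\Delta')^\beta)_+,
\]
and the second case is symmetric. So $\|g_1-g_0\|_2^2\to I$ as $\ell\to\infty$.

Fix a large $\ell$, and take $N_n\asymp h^{-d}$ disjoint balls of radius $4\ell$ in $\M$. For $\theta\in\{0,1\}^{N_n}$, let $f_\theta$ equal $g_{\theta_i}$ in normal coordinates on the $i$th ball, and $0$ elsewhere. A factor $1-o(1)$ puts $f_\theta$ in the H\"older class. It changes the levels below by $o(1)$, and we omit it.

\begin{lemma}\label{lem:count}
For $-H<a<1-H$ and $H-1<b<H$, the rank of $H_k(\{f_\theta\le a\})\to H_k(\{f_\theta\le b\})$ is $\#\{i:\theta_i=0\}$ plus a constant independent of $\theta,a,b$.
\end{lemma}

\begin{proof}
The set $\{f_\theta\le a\}$ lies in disjoint tubes about the copies $\Sigma^i$ of $\Sigma$. Let $k\ge1$. The $\Sigma^i$ with $\theta_i=0$ are independent in $\{f_\theta\le b\}$, as intersection with the copies of $\Delta'$ shows. A tube with $\theta_i=1$ contributes nothing. Indeed, in the first case the sublevel set lies in the tube with its fiber along $\Delta'$ removed, which is contractible. In the second case $\Sigma^i$ bounds its disc at level $H-1$.

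For $k=0$, $\Sigma$ consists of one point inside $\Sigma'$ and one outside. The outside points contribute a constant. The inside point contributes a further class exactly when $\theta_i=0$.
\end{proof}

Thus $\D_k(f_\theta)$ has this number of points with birth at most $-H$ and death at least $H$. It has no other points with birth below $1-H$ and death above $H-1$. Since $\kappa(2H-1)>1$, two facts follow.
\begin{itemize}
\item If $d_\kappa(T,\D_k(f_\theta))<1/2$, then $\sum\theta_i$ is determined by the number of points of $T$ born before $1/2-H$ and dying after $H-1/2$.
\item If $\sum\theta_i\ne\sum\theta_i'$, then $d_B(\D_k(f_\theta),\D_k(f_{\theta'}))\ge1$. So a set of diameter less than $1$ is compatible with at most one value of $\sum\theta_i$.
\end{itemize}

Give $\theta$ the uniform prior. The posterior is a product measure. The log-likelihood ratios of the coordinates are independent, with laws $N(\pm m_i^2/2,m_i^2)$ given $\theta_i$. By equidistribution, $m_i^2\sim\|g_1-g_0\|_2^2/\sigma_n^2$ uniformly in $i$. By \eqref{noise}, if $\ell$ is large enough then $m_i^2\le8(1-\delta)\log N_n$ for some $\delta>0$ and all large $n$.

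Each log-likelihood ratio lies in $[-1,1]$ with probability at least a constant times $m_i^{-1}e^{-m_i^2/8}\ge N_n^{-1+\delta-o(1)}$. So the number of coordinates with posterior odds in $[1/e,e]$ tends to infinity in probability. By the Berry--Esseen theorem, the largest posterior atom of $\sum\theta_i$ tends to $0$ in probability. Every guess of this sum is therefore wrong with probability tending to $1$.

Letting $C\uparrow C^{(k)}$ proves both lower bounds in Theorem \ref{thm:all}. Taking $\kappa=1/2$, and $k$ with $C^{(k)}=C_*$, proves the lower bound in Theorem \ref{thm:risk}.\qed

\begin{proof}[Proof of Corollary \ref{cor:L2}]
Rescale with $L^2h^{2\beta+d}I=(1\pm\delta)u^2$. With the plus sign, approximate $f$ and $g$ by Morse functions, and apply Lemma \ref{lem:det}(1) with $\C=\{f,g\}$ and $\bar y=(f+g)/2$. With the minus sign, use one copy of $g_0$ and of $g_1$. Then let $\delta\to0$.
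\end{proof}

\appendix
\section{Pushing cycles in high dimensions}\label{app}

We prove Lemma \ref{lem:high}. Here $o(1)$ refers to $d\to\infty$, uniformly in $1/3\le\beta\le1$. Recall that $r_0\le1/\sqrt2$. Put $\gamma=10^{-4}$, $\delta=10^{-10}$, $m=d-j$ and $r=\sqrt{s^2+t^2}$.

We use concentration of measure in the following form. If $K\subseteq\mathbb S^{d+1}$ is geodesically convex, $\bar x_K=\int x\,d\mu_K$, and $v$ is a unit vector, then
\begin{equation}\label{conc}
\int e^{u\ip{x-\bar x_K}v}\,d\mu_K\le e^{u^2/(2d)}\qquad(u\in\R).
\end{equation}
This follows from the lower Ricci curvature bound $d$, which passes to convex subsets \cite[Chapters 22 and 30]{Vi}.

\subsection*{Step 1: separation}
For $q\in Q$ let
\[
W_q=\{x:\dist(x,z)+|x-q|\le1.99\}.
\]
If $g'(q)\ge a+2$, then by concavity $g'-g\ge2-2(0.995)^\beta>10^{-3}$ on $W_q$. So \eqref{budget} and \eqref{stirling} give
\begin{equation}\label{Wq}
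\vol W_q\le\omega_d(r_0+o(1))^d.
\end{equation}
If $\dist(q,z)\le1.35$, then $W_q$ contains an ellipsoid whose semiaxes all exceed $0.73$. Hence $\dist(z,Q)>1.35$.

\subsection*{Step 2: admissible radii}
Call $(s,t)$ \emph{admissible} if
\[
s^\beta+t^\beta<1,\quad s\le1.01t,\quad|r-r_0|\le0.002,\quad v_j(s,t)\ge e^{-\delta d}\omega_dr^d.
\]
Then $r\le0.71$, $s\le0.505$ and $t/r>0.7$. Let $I_j'$ be the part of the double integral for $I_j$ that comes from admissible pairs. We claim that, for some $\delta_1>0$ and all large $d$,
\begin{equation}\label{weight}
I'_j\ge0.9I\ \text{ if }j\ge(\tfrac12-2\delta_1)d,\qquad I'_j\ge2I\ \text{ if }j\ge(\tfrac12+\delta_1)d.
\end{equation}

By Stirling's formula, uniformly in $0<j<d$,
\[
(v_j(s,t)/\omega_d)^{1/d}=(1+o(1))(s^2d/m)^{m/(2d)}(t^2d/j)^{j/(2d)}.
\]
So whenever $j/d$, $s^\beta$ and $t^\beta$ lie in a small fixed neighborhood of $1/2$, the last three conditions for admissibility hold. The normalized integrand of $I_j$ is a Dirichlet density in $(s^\beta,t^\beta)$, which concentrates at $(m/d,j/d)$. Thus for small $\delta_1$ we have $I_j'\ge0.9I_j\ge0.9I$ when $|j/d-1/2|\le2\delta_1$.

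If $j\ge(\frac12+\delta_1)d$, put $(s_0,t_0)=r_0(\sqrt{m/d},\sqrt{j/d})$. By strict concavity, $s_0^\beta+t_0^\beta$ is at most an absolute constant less than $1$. For a small absolute $\delta_2>0$, all pairs $(us_0,u't_0)$ with $u,u'\in[1+\delta_2,1+2\delta_2]$ are then admissible. They satisfy $v_j\ge\omega_d((1+\delta_2-o(1))r_0)^d$. In the variables $(s^\beta,t^\beta)$ they fill an area at least a constant times $d^{-1/2}$. With \eqref{stirling}, this proves \eqref{weight}.

\subsection*{Step 3: moving the centers}
Fix an admissible pair. We have $\lambda_m(s/r)\ge v_j(s,t)/(\omega_dr^d)\ge e^{-\delta d}$. Choose centers as in the proof of Theorem \ref{thm:cross}, with $\epsilon=e^{-d}$. We modify those for $\X$.

The cap $\{\ip x{c(K)}>t/r\}$ has $\mu_K$-measure at least $e^{-\delta d}/2$. So \eqref{conc} gives $\ip{\bar x_K}{c(K)}\ge1/2$. If the angle $\vartheta$ between $c=c(K)$ and $\bar x_K$ exceeds $\gamma$, rotate $c$ toward $\bar x_K$ until the angle equals $\gamma$. Call the result $\tilde c$. The new centers still depend continuously on $K$.

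When a rotation occurs, the unit vector $v$ along $\tilde c-c$ satisfies
\[
\ip{\bar x_K}v=|\bar x_K|\sin\frac{\vartheta+\gamma}2\ge\frac12\sin\gamma.
\]
Points lost from the cap have $\ip xv<0$. By \eqref{conc} they have $\mu_K$-measure at most $e^{-10\delta d}$. So with the new centers in \eqref{offsets}, a $(1,1)$-configuration still gives
\begin{equation}\label{almost}
\vol(A_s\cap B_t)\ge(1-o(1))v_j(s,t).
\end{equation}

Fix a balanced $\xi$ and a unit vector $\mathbf e\in\R^d$. By Jensen's inequality and \eqref{conc} for the whole sphere, the cells with $|\ip{\bar x_K}{\mathbf e}|>\gamma$ have total measure at most $2e^{-d\gamma^2/2}$. The same bound holds for $\{|\ip x{\mathbf e}|>\gamma\}$. Hence there is a set $T_{\mathbf e}$, of measure at least $e^{-\delta d}/2$, on which
\begin{equation}\label{orth}
|rx-t\tilde c|<s,\qquad|\ip x{\mathbf e}|\le3\gamma,\qquad|\ip{\tilde c}{\mathbf e}|\le3\gamma,
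\end{equation}
where $\tilde c$ is the center of the cell containing $x$.

\subsection*{Step 4: configurations avoid $Q$}
Let $A\subset z$. We claim that, in any configuration along the path of Lemma \ref{lem:degree}, the points on $B$ are farther than $1.01$ from $Q$. Suppose that one is within $1.01$ of $q\in Q$, and write $q=p+D\mathbf e$ with $D\ge0$ and $|\mathbf e|=1$.

On the first segment that point is $p$, so $D\le1.01$. For a center as in \eqref{orth}, the point $p+ut\pi\tilde c\in z$ is within $(1.01^2+0.71^2+6\gamma)^{1/2}<1.35$ of $q$. This contradicts Step 1.

On the second segment, $D\le1.01+s\le1.52$, and all the points $p+t\pi\tilde c$ lie in $z$. For $x\in T_{\mathbf e}$ put $x^*=p+r\pi x+D'\mathbf e$, where $D'=Ds/(s+r)$. By \eqref{orth},
\begin{align*}
\dist(x^*,z)+|x^*-q|&\le\sqrt{s^2+D'^2}+\sqrt{r^2+(D-D')^2}+9\gamma\\
&=\sqrt{(s+r)^2+D^2}+9\gamma<1.95.
\end{align*}
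The points $x^*$ fill a volume at least $\frac12e^{-\delta d}\omega_dr^d$, and $W_q$ contains their $0.02$-neighborhood. The Brunn--Minkowski inequality gives $\vol W_q\ge\omega_d(r_0+0.01)^d$. This contradicts \eqref{Wq}, and the claim follows.

\subsection*{Step 5: conclusion}
We repeat the proof of Lemma \ref{lem:push}. Take $\rho$ so close to $1$ that the pairs with $s^\beta+t^\beta<\rho^\beta$ carry at least $0.95I'_j$. Call a cluster $Y$ \emph{exempt} if $j<(\frac12+\delta_1)d$ and $Y_1\subset\M^+$. Obtain $O'$ from $O$ by deleting the points of $\overline{Q_1}$ that lie in no $Y_1$ with $Y$ exempt. This set is open, contains $z$ by Step 1, and meets $Q_1$ as required.

By excision we may again treat each cluster separately. Near an exempt cluster $O'$ agrees with $O$, and the earlier argument applies. Near any other cluster $Y$ it agrees with $O\setminus\overline{Q_1}$. A nonzero class there yields chains $A$ and $B$ as before, with one change: each point of $\partial B$ is now either farther than $\rho$ from $z$, or within $1.01$ of $Q$.

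Let $(s,t)$ be admissible, with $s^\beta+t^\beta<\rho^\beta$. Since $s+t<\rho$, no configuration touches $\partial A$ or a point of $\partial B$ of the first kind. By Step 4, none touches a point of the second kind. So Lemma \ref{lem:degree} applies, and \eqref{energy} and \eqref{almost} give
\[
\int_{Y_4}(f-g)_+^2\ge0.9I'_j.
\]
If $j\ge(\frac12+\delta_1)d$, this exceeds $I$ by \eqref{weight}, contradicting \eqref{budget}. Otherwise it is at least $0.81I$, and there is a point $x\in Y_1\setminus\M^+$. Since $Y_4\subset B(x,R)$, the integral is at most $(1+1/\sqrt2)^2\eta^2<0.73I$. This contradiction completes the proof.\qed

\end{document}
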